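# How Many Random Problems Can One Faithful Representation Fit? A Sharp Threshold for Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** All faithful representations are equally good on average over all functions, yet any single function has a representation that makes it easy. This paper locates the transition between these extremes, judging a representation by the local optima it induces. Take $m$ independent random functions on $2^n$ points and, after seeing them, choose one bijective $n$-bit encoding. If $m\le(6\ln 2/\pi^2)n^2\approx0.42\,n^2$, then with high probability some encoding leaves, on average over the functions, a vanishing fraction of the usual number of local optima under single bit flips. For any larger constant no encoding does so, and we determine the least attainable fraction. The results hold, with threshold $(6/\pi^2)\,d\ln N$, for all symmetric neighbourhoods of common size $d$ on $N$ points, provided that $d\to\infty$, $d=N^{o(1)}$ and distinct points share $o(d)$ neighbours.

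## 1 Overview

Radcliffe & Surry (1995) gave the No Free Lunch Theorem (Wolpert & Macready, 1997) a formulation in terms of representations. They concluded that no coding is superior to another without reference to a problem domain, and advised against refining representations on a small fixed suite of problems. Their theorems do not say how small is small. Exact versions cannot say so either, since they require a set of functions closed under permutation (Schumacher *et al.*, 2001). For injective functions on $N$ points, such a set has at least $N!$ members.

This paper asks how far the conclusion survives when that ensemble is replaced by a random sample, and the representation is chosen *after* the sample has been seen. Following Whitley & Rana (1997) and Whitley (1999), we judge representations by counting local optima. For $n$-bit strings, the sample size that matters is of order $n^2$. Up to an explicit threshold, one representation removes almost all the local optima of a suite of unrelated functions. Far above it, none of the $(2^n)!$ representations removes more than a small fraction. We find the whole curve between these régimes, and show that the same threshold governs the quality of the points returned by steepest descent.

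The closest earlier results on optimal encodings concern one function at a time (Liepins & Vose, 1990; Wilson, 2026). Redundant encodings behave differently, since they can remove all strict local optima by introducing plateaux (Klemm *et al.*, 2018).

For a single random function, the number of local optima obeys a central limit theorem (Baldi *et al.*, 1989). Its large deviations have been computed in one dimension (Majumdar & Martin, 2006) and studied on the Bethe lattice (Sollich *et al.*, 2008). The probability of a single optimum is known for fully regular graphs (Fang *et al.*, 2022). Our proof also yields the lower large deviation rate on the hypercube and on the other structures considered. We know of no earlier proof of that rate for these structures, or of any threshold for suites.

Several ideas are borrowed. Weighting each optimum by a constant factor appears in the physics papers just cited. The use of small nets and relative entropy for large deviations follows Chatterjee & Dembo (2016) and Kozma & Samotij (2023). Strengthening a weak second moment bound by concentration is a device of Frieze (1990).

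## 2 Terminology

### 2.1 Neighbourhoods and Representations

Let the representation space $\mathcal C$ and the search space $\mathcal S$ both have $N$ points. Each $v\in\mathcal C$ has a *neighbourhood* $B(v)$ of size $d$, which includes $v$, and $w\in B(v)$ if and only if $v\in B(w)$. We consider any sequence of such structures with

$$d\to\infty,\qquad \ln d=o(\ln N),\qquad \max_{v\ne w}|B(v)\cap B(w)|=o(d).\tag{1}$$

A *representation* is always faithful, that is, a bijection $g:\mathcal C\to\mathcal S$. It carries the neighbourhoods over to $\mathcal S$, where we shall work.

### 2.2 Test Suites and Performance Measures

A *random function* is a uniformly random ranking $f:\mathcal S\to\{1,\dots,N\}$, to be minimised. A *suite* consists of $m$ independent random functions. Put

$$M=mN/d,\qquad\text{and assume that}\qquad \frac{m}{d\ln N}\to c\in[0,\infty].$$

A *local minimum* is a point that is the best in its own neighbourhood. The *ruggedness* $\rho(g)$ is the total number of local minima of the suite under $g$, divided by $M$. The mean of $\rho(g)$ over all $g$ is exactly $1$, as is its mean over all suites. This is the No Free Lunch value.

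*Steepest descent* starts at a uniformly random point and moves to the best point of the current neighbourhood until it reaches a local minimum. Let $\tau_\alpha(g)$ be the probability, averaged over the suite, that it stops at a rank greater than $\alpha N/d$. The unit $N/d$ is the order of the best rank among $d$ blind samples.

### 2.3 The Rate Function

For $0<s<1$, write $z(x)=1-(1-s)e^{-x}$ and define

$$\theta_s=\int_0^\infty\frac{se^{-x}}{z(x)}\,dx=\frac{s\ln(1/s)}{1-s},\qquad i(x)=\frac{se^{-x}}{z(x)}\ln s-\ln z(x),$$

$$I_s=\int_0^\infty i(x)\,dx=\theta_s\ln s+\sum_{k\ge1}\frac{(1-s)^k}{k^2}.$$

Here $i(x)\ge0$, because it is the relative entropy between coins of bias $se^{-x}/z(x)$ and $e^{-x}$. As $s$ increases, $\theta_s$ increases from $0$ to $1$. Since $I_s'=\theta_s'\ln s$, the rate $I_s$ decreases from $\pi^2/6$ to $0$.

### 2.4 Sequences

We generate a random function by making independent uniform *draws* $v_1,v_2,\dots$ from $\mathcal S$ and ranking the points by first appearance. Given a representation, a point $v$ is *open* at time $t$ if none of $v_1,\dots,v_t$ lies in $B(v)$. Let $u_t$ be the indicator of the open points. Call draw $t+1$ *minimal* if $u_t(v_{t+1})=1$. The minimal draws correspond exactly to the local minima.

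For a constant $X$, put $T=\lfloor XN/d\rfloor$ and $x_t=td/N$. Inner products and norms are normalised, so that $\langle\phi,\psi\rangle=N^{-1}\sum_v\phi(v)\psi(v)$. A point open at time $T$ becomes a local minimum with probability $1/d$, so

$$\mathbb E[\text{number of minimal draws after }T\mid v_1,\dots,v_T]=\langle1,u_T\rangle N/d.\tag{2}$$

Let $A\phi(v)$ be the average of $\phi$ over $B(v)$. The matrix $A$ is symmetric and doubly stochastic. Define also

$$r_t(v)=\frac{s^{u_t(v)}}{z(x_t)}=\frac{1-(1-s)u_t(v)}{z(x_t)}\in[s,1/s].$$

Primes denote the same objects under a second representation $g'$, and

$$W=\{v:|B(v)\cap B'(v)|\le\sqrt d\}.$$

Constants such as $s$ and $X$ are fixed before $N\to\infty$. All estimates are uniform in $t\le T$ and in the representations. An event is *negligible* if its probability is eventually below $e^{-KN/d}$ for every constant $K$. A union of $T$ such events is negligible.

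## 3 Threshold Theorems

**Theorem (Least ruggedness).** *Under (1), $\min_g\rho(g)$ converges in probability to*

$$\Theta(c)=\begin{cases}0,&c\le6/\pi^2,\\ \theta_s\ \text{ where } I_s=1/c,&6/\pi^2<c<\infty,\\ 1,&c=\infty.\end{cases}$$

**Theorem (Steepest descent).** *Assume (1). If $c\le6/\pi^2$, then $\min_g(\rho(g)+\tau_\alpha(g))\to0$ in probability for every $\alpha>0$. If $c>6/\pi^2$, there are $\alpha,\kappa>0$ such that, with probability tending to one, $\tau_\alpha(g)\ge\kappa$ for every $g$.*

**Theorem (A single function).** *Under (1), for fixed $0<s<1$ and any given representation, a random function has at most $\theta_sN/d$ local minima with probability $\exp(-(I_s+o(1))N/d)$.*

The move operator enters only through $d$. The threshold is $(6\ln2/\pi^2)n^2$ for single bit flips, and $(3/\pi^2)n^3\ln n$ for permutations of $n$ items under swaps. Expanding at $s=1$ gives $1-\Theta(c)\sim c^{-1/2}$ for large $c$. Some restriction on overlaps is necessary, since disjoint cliques give $\rho(g)=1$ always.

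## 4 Rigidity of the Open Set

Choosing among $N!$ representations lets each function realise events of probability $e^{-O(N/d)}$. This section shows what remains true on such rare events.

**Lemma (Small nets).** *For fixed $R,\varepsilon>0$, the set $\{Ap:|p|\le R\}$ contains an $\varepsilon$-net in $L^2$, and hence in $L^1$, of size $e^{o(N/d)}$.*

*Proof.* The entries of $A^2$ are $|B(v)\cap B(w)|/d^2$, and its rows sum to one. By (1),

$$\operatorname{tr}A^4\le N\big(d^{-2}+o(1/d)\big)=o(N/d).$$

So only $k=o(N/d)$ eigenvalues exceed $\varepsilon/4R$ in modulus. Projection onto their eigenvectors moves each $Ap$ by at most $\varepsilon/4$. A maximal $\varepsilon$-separated subset therefore projects to an $\varepsilon/2$-separated subset of a $k$-dimensional ball of radius $R$, and has at most $(1+4R/\varepsilon)^k$ members. □

**Lemma (Bounded bias).** *Fix $R$. Suppose that each of $t\le T$ adapted draws is a point or a blank, and that draw $i$ equals $w$ with conditional probability $p_i(w)/N$, where $p_i\le R$. Put $\bar p=(d/N)\sum_ip_i$, $H=A\bar p$ and $H'=A'\bar p$. Then, uniformly over such processes and over deterministic $\phi$ with $|\phi|\le1$,*

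$$\|A(u_t-e^{-H})\|_1,\qquad|\langle\phi,u_t-e^{-H}\rangle|,\qquad|\langle1_W,u_tu_t'-e^{-H-H'}\rangle|$$

*all tend to zero in expectation.*

*Proof.* For the first two quantities take $U(v)=B(v)$ and $G=H$. For the third take $U(v)=B(v)\cup B'(v)$ and $G=H+H'$. Let $y_i(v)$ indicate that the first $i$ draws miss $U(v)$, and put

$$h_i(v)=\frac1N\sum_{w\in U(v)}p_i(w)\le\frac{2Rd}N,\qquad Y_i(v)=\frac{y_i(v)}{\prod_{l\le i}(1-h_l(v))}.$$

Each $Y_i(v)$ is a martingale starting at $1$ and bounded by $e^{4RX}$, with increments

$$Y_i(v)-Y_{i-1}(v)=Y_{i-1}(v)\,\frac{h_i(v)-1[v_i\in U(v)]}{1-h_i(v)}.$$

At most $2d$ points $v$ have $v_i\in U(v)$, so $\|Y_i-Y_{i-1}\|_1\le Cd/N$ for a constant $C$. For any deterministic $\zeta$ with $|\zeta|\le1$, Azuma's inequality gives

$$\Pr\big(|\langle\zeta,Y_t-1\rangle|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2N}{2C^2Xd}\Big).$$

Consider all functions $\zeta=\psi e^{-Ap-A'p'}$, where $0\le p,p'\le RX$ and $\psi$ is $\phi$, $1_W$, or $A\chi$ with $|\chi|\le1$. By the previous lemma, this class contains an $\varepsilon$-net in $L^1$ of size $e^{o(N/d)}$. A union bound and the boundedness of $Y_t$ show that the supremum of $|\langle\zeta,Y_t-1\rangle|$ over the class tends to zero in expectation. In particular, we may substitute the random function $\zeta=\psi e^{-G}$.

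In the first case $\sum_lh_l=G$. In the second, these differ on $W$ by at most $RX/\sqrt d$. Also $\sum_lh_l^2=o(1)$. Thus $e^{-G}Y_t=y_t+o(1)$, everywhere in the first case and on $W$ in the second. The claims follow, using $\|A\xi\|_1=\sup_{|\chi|\le1}\langle A\chi,\xi\rangle$ for the first. □

**Lemma (Rigidity).** *Let the draws be uniform and fix $\varepsilon>0$. Outside a negligible event there exist $H,H'\ge0$, each of mean at most $x_t$, for which all of the following are at most $\varepsilon$:*

$$\|A(u_t-e^{-H})\|_1,\qquad\|A'(u_t'-e^{-H'})\|_1,$$

$$|\langle1_W,u_t-e^{-H}\rangle|,\qquad|\langle1_W,u_t'-e^{-H'}\rangle|,\qquad|\langle1_W,u_tu_t'-e^{-H-H'}\rangle|.$$

*Proof.* Let $\Omega$ be the event that no such pair exists, and suppose that $\Pr(\Omega)\ge e^{-KN/d}$. Condition on $\Omega$, and let $p_i/N$ be the resulting law of draw $i$ given its predecessors. The chain rule for relative entropy gives

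$$\sum_i\mathbb E\langle p_i,\ln p_i\rangle=-\ln\Pr(\Omega)\le KN/d.$$

The function $p\ln p-p+1$ is non-negative, and is at least $p(\ln R-1)$ for $p>R$. So, for $R>e$, the expected number of draws with $p_i(v_i)>R$ is at most $KN/(d(\ln R-1))$.

Replace these draws by blanks and apply the previous lemma, with the two representations in both orders. The resulting $H,H'$ have means at most $x_t$. Restoring one draw changes each of $u_t,u_t'$ at no more than $d$ points. The expected sum of the five quantities is therefore at most $6K/(\ln R-1)+o(1)$, which is below $\varepsilon$ for large $R$ and $N$. Some outcome in $\Omega$ then admits a suitable pair, a contradiction. □

**Corollary (Open points).** *Let the draws be uniform, fix $\varepsilon>0$, and let $\delta\to0$. There is a constant $\eta>0$ such that, outside a negligible event:*

*(a) at least a fraction $e^{-x_t}-\varepsilon$ of the points satisfy $u_t=1$ and $Au_t\ge\eta$;*

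*(b) if $\langle1,u_t\rangle$ and $\langle1,u_t'\rangle$ are at most $e^{-x_t}+\delta$, then $\langle r_t,\,1_Wr_t'+1_{W^c}\rangle\le1+\varepsilon$.*

*Proof.* Apply the lemma with a sufficiently small error $\beta$, and write $x=x_t$.

(a) Jensen's inequality gives $\langle1,u_t\rangle\ge e^{-x}-\beta$ and $Ae^{-H}\ge e^{-AH}$. Put $\eta=\frac12e^{-2X/\varepsilon}$. Since $AH$ has mean at most $X$, we have $Ae^{-H}\ge2\eta$ at all but a fraction $\varepsilon/2$ of the points. Hence $Au_t\ge\eta$ at all but a fraction $\varepsilon/2+\beta/\eta$.

(b) For large $N$ we have $\langle1,e^{-H}\rangle\le e^{-x}+2\beta$, while $\langle1,e^{-H/2}\rangle\ge e^{-x/2}$. Expanding the square gives $\|e^{-H/2}-e^{-x/2}\|_2^2\le2\beta$. So $\|e^{-H}-e^{-x}\|_1=O(\sqrt\beta)$, and likewise for $H'$.

The expression in (b) is affine, with bounded coefficients, in $\langle1,u_t\rangle$, $\langle1_W,u_t\rangle$, $\langle1_W,u_t'\rangle$ and $\langle1_W,u_tu_t'\rangle$. Replacing $u_t$ and $u_t'$ by $e^{-x}$ changes it by $O(\sqrt\beta)$ and makes it equal to $1$. □

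## 5 Limitations on Every Representation

Call draw $t+1\le T$ *wide* if it is minimal and $Au_t(v_{t+1})\ge\eta$. Let $L$ count the wide draws of one function. Whenever (a) holds at time $t$, the next factor of $s^L$ has conditional mean at most $z(x_t)+\varepsilon$. The failure of (a) at some time is negligible, so

$$\mathbb Es^L\le\exp\Big(\frac Nd\Big(\int_0^X\ln(z(x)+\varepsilon)\,dx+o(1)\Big)\Big).$$

Given any $I<I_s$, take $X$ large and then $\varepsilon$ small. Independence and Markov's inequality give, for each $g$ and all large $N$,

$$\Pr(\text{the suite has at most }\theta_sM\text{ wide draws})\le s^{-\theta_sM}(\mathbb Es^L)^m\le e^{-IM}.\tag{3}$$

If $cI_s>1$, choose $I$ with $cI>1$. Then $N!\,e^{-IM}\to0$, so with probability tending to one every representation has more than $\theta_sM$ wide draws. This proves $\min_g\rho(g)\ge\Theta(c)-o(1)$ in probability. It also settles $c=\infty$, since $\min_g\rho(g)\le1$.

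A wide draw is the best point in the neighbourhoods of at least $\eta d$ points, and steepest descent from any of these stops there. At most $\alpha M$ wide draws have rank at most $\alpha N/d$. Taking $\alpha=\theta_s/2$ and $\kappa=\eta\theta_s/2$ proves the second half of the steepest descent theorem.

## 6 Fitting a Representation

### 6.1 A Biased Sequence

Let $Q$ be the law of $T$ draws in which draw $t+1$ has density

$$p_{t+1}=s^{u_t}/\langle1,s^{u_t}\rangle\le1/s$$

relative to the uniform law. Give draw $t+1$ the *score* $\ln r_t(v_{t+1})$, and let $\sigma(v)$ be the total score of the draws equal to $v$. Put $J=\int_0^Xi(x)\,dx\le I_s$.

**Lemma (Biased sequence).** *Under $Q$:*

*(i) $\max_{t\le T}|\langle1,u_t\rangle-e^{-x_t}|\to0$ in probability;*

*(ii) the number of minimal draws, times $d/N$, tends in probability to $\int_0^Xse^{-x}z(x)^{-1}dx\le\theta_s$;*

*(iii) $\sum_v|\mathbb E\sigma(v)-J/d|=o(N/d)$.*

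*Proof.* Let $H_t$ be the function $H$ of the bounded bias lemma at time $t$, and put $e_t=\mathbb E\|H_t-x_t\|_1$. That lemma gives $\mathbb E\|Au_t-e^{-x_t}\|_1\le e_t+o(1)$. Moreover,

$$Ap_{t+1}-1=\frac{(1-s)(\langle1,u_t\rangle-Au_t)}{\langle1,s^{u_t}\rangle},\qquad\text{so}\qquad e_{t+1}\le e_t+\frac{2d}{sN}\big(e_t+o(1)\big).$$

Since $e_0=0$, iteration gives $e_t=o(1)$ for $t\le T$. Hence, uniformly over deterministic $|\phi|\le1$,

$$\mathbb E|\langle\phi,u_t-e^{-x_t}\rangle|\to0.\tag{4}$$

Taking $\phi=1$ on a finite grid of times, and using the monotonicity of $u_t$, proves (i).

Draw $t+1$ is minimal with conditional probability $s\langle1,u_t\rangle/\langle1,s^{u_t}\rangle$. The number of minimal draws differs from the sum of these probabilities by a martingale of variance at most $T$. So (ii) follows from (i).

Finally, $\mathbb E\sigma(v)=N^{-1}\sum_{t<T}\mathbb E[p_{t+1}(v)\ln r_t(v)]$. By (i), we may replace $p_{t+1}$ by $r_t$ at a total cost of $o(N/d)$. The quantity $r_t\ln r_t$ is an affine function of the indicator $u_t$, and this function takes the value $i(x_t)$ at $e^{-x_t}$. Choosing $\phi=\operatorname{sign}(\mathbb Eu_t-e^{-x_t})$ in (4) gives $\|\mathbb Eu_t-e^{-x_t}\|_1\to0$. Summing over $t$ proves (iii). □

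*Proof of the single function theorem.* The upper bound is (3) with $m=1$. For the lower bound, use $Q$ with a parameter $s'<s$, followed by uniform draws. By (i), (ii) and (2), for large $X$ there are at most $\theta_sN/d$ local minima with probability at least $1/2$. By (i) and (ii), the likelihood ratio against uniform draws is $\exp((J+o(1))N/d)$ with probability tending to one, where now $J\le I_{s'}$. Change measure and let $s'\uparrow s$. □

### 6.2 A Second Moment

Assume now that $0<c<\infty$ and $cI_s\le1$, and fix $0<\alpha<X$. Call a sequence of $T$ draws *regular* if the maximum in (i) is at most $\delta$ and it has at most $(\theta_s+\delta)N/d$ minimal draws. Let $\delta\to0$ so slowly that regularity has $Q$-probability tending to one. Let $\tilde Q$ be $Q$ conditioned on regularity.

The *descendants* of a draw are the draw itself and, recursively, every draw up to time $T$ that lies in the neighbourhood of an earlier descendant. Let $b$ be their number. Call a draw *late* if it comes after time $\alpha N/d$. Put

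$$R_0=\frac2{1-e^{-\alpha}},\qquad C_0=16Xe^{3R_0X},\qquad C_1=16Xe^{3X/s}.$$

Note that $C_0$ does not depend on $s$. The *array* of a suite consists of the first $T$ draws of each function. Write $\Sigma(v)$ for the sum of $\sigma(v)$ over its $m$ sequences.

**Definition (Fit).** A representation *fits* an array if

- (F1) every sequence is regular;
- (F2) $\sum_v|\Sigma(v)-Jm/d|\le\delta'M$;
- (F3) the sum of $b^2$ is at most $C_1M$ over all draws, and at most $C_0M$ over the late draws.

**Lemma (One representation).** *For a suitable $\delta'\to0$, each $g$ fits a uniform array with probability at least $e^{-JM-o(M)}$.*

*Proof.* Sample the sequences independently from $\tilde Q$, so that (F1) holds.

The conditioning preserves (iii), since $\sum_v|\sigma(v)|\le T\ln(1/s)$. It also at most doubles non-negative expectations. Under $Q$, the number of draws equal to $v$ is dominated by $\mathrm{Bin}(T,1/(sN))$, so $\mathbb E\sigma(v)^2=O(1/d)$. The left side of (F2) therefore has expectation $o(M)+O(N\sqrt{m/d})$. This is $o(M)$ because $m/d\to\infty$, and we choose $\delta'\to0$ so that (F2) holds with probability tending to one.

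If subsequent densities are at most $R$, a set of $k$ descendants gains a member with probability at most $Rdk/N$ per draw. As $2k+1\le3k$, this gives

$$\mathbb Eb^2\le(1+3Rd/N)^T\le e^{3RX}.$$

Under $Q$ we may always take $R=1/s$. If the open fraction is regular at time $\lfloor\alpha N/d\rfloor$, we may take $R=R_0$ thereafter, because $\langle1,s^{u_t}\rangle\ge1-\langle1,u_t\rangle$ and $u_t$ decreases. By Markov's inequality, each part of (F3) fails with probability at most $1/8$.

Thus $g$ fits with probability at least $1/2$ under $\tilde Q^{\otimes m}$. On regular sequences $p_{t+1}=(1+O(\delta))r_t$. So on fitted arrays the density of this law relative to the uniform law is at most

$$2^m\exp\Big(\sum_v\Sigma(v)+O(\delta M)\Big)\le e^{JM+o(M)}.\qquad\square$$

**Lemma (Two representations).** *Both $g$ and $g'$ fit a uniform array with probability at most $\exp(-JM(1+|W|/N)+o(M))$.*

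*Proof.* Put $F_t=r_t\cdot(1_Wr_t'+1_{W^c})\le s^{-2}$, and for one sequence let $\Pi=\prod_{t<T}F_t(v_{t+1})$. By successive conditioning, the expectation of $\Pi$ restricted to the event that every $\langle1,F_t\rangle\le1+\varepsilon$ is at most $(1+\varepsilon)^T$.

By part (b) of the corollary, it is negligible that this event fails while the sequence is regular under both representations. Since $\Pi\le s^{-2T}$ and $\varepsilon$ is arbitrary,

$$\mathbb E[\Pi\,;\ \text{regular under both}]\le e^{o(N/d)}.$$

If both representations fit, then (F2) shows that the product of $\Pi$ over the $m$ sequences is

$$\exp\Big(\sum_v\Sigma(v)+\sum_{v\in W}\Sigma'(v)\Big)\ge\exp\big(JM(1+|W|/N)-2\delta'M\big).$$

Independence and Markov's inequality complete the proof. □

**Lemma (Existence).** *Some representation fits a uniform array with probability at least $e^{-o(M)}$.*

*Proof.* Fix $g$, and count the $g'$ with $|W|=w$. Join two points of $\mathcal S$ if they are neighbours under both representations. A point outside $W$ lies in a component of size greater than $\sqrt d$, so there are at most $w+N/\sqrt d$ components.

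To specify $g'$, first give a rooted spanning forest of this graph. Each point names its parent, or itself, within its $g$-neighbourhood, so there are at most $d^N$ choices. The preimage under $g'$ of each root then has at most $N$ possibilities, and that of each other point at most $d$, given its parent's. By (1), the count is at most

$$d^{2N}N^{w+N/\sqrt d}=e^{w\ln N+o(M)}.$$

Let $Z$ be the number of representations that fit. Using the last two lemmas, $\ln N!=N\ln N+o(M)$ and $M=(c+o(1))N\ln N$, we obtain

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{w=0}^N\exp\big(-(1-cJ)(N-w)\ln N+o(M)\big)\le e^{o(M)},$$

since $cJ\le1$. Finally, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

### 6.3 From Fitted Arrays to Typical Arrays

Let $D$ be the least number of entries of a uniform array that must be changed so that some representation fits. It is a function of $mT\le XM$ independent entries, and changing one entry alters it by at most one. The bounded differences inequality (McDiarmid, 1989) gives

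$$\Pr(D=0)\le\exp\big(-2(\mathbb ED)^2/(mT)\big).$$

Hence $\mathbb ED=o(M)$. Choose a nearest fitted array and a representation $g$ that fits it. This choice does not depend on draws after time $T$.

*Proof of the least ruggedness theorem.* Consider a minimal draw of the true array that is unchanged, but is not minimal in the fitted array. In the fitted array it must be a descendant of a changed draw. By (F3) and the Cauchy–Schwarz inequality, there are at most $\sqrt{C_1MD}$ of these. So the number of minimal draws in the true array is at most

$$(\theta_s+\delta)M+D+\sqrt{C_1MD}.\tag{5}$$

Each changed entry opens at most $d$ points. The open fraction at time $T$, averaged over the suite, is therefore at most

$$e^{-x_T}+\delta+D/M.\tag{6}$$

Together with (2), these bounds give $\mathbb E\rho(g)\le\theta_s+e^{-X}+o(1)$. Let $X\to\infty$, and take the infimum over $s$ with $cI_s\le1$. We obtain $\limsup\mathbb E\min_g\rho(g)\le\Theta(c)$. With the lower bound of section 5, this proves convergence in probability.

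For $c=0$, enlarge the suite to one with $c=1/2$ and use an optimal representation for the larger suite, breaking ties uniformly. By symmetry, its expected ruggedness on the original functions is the same as on all of them. □

*Proof of the steepest descent theorem.* Let $0<c\le6/\pi^2$, so that every $s\in(0,1)$ is allowed. The *shadow* of a set $\mathcal U$ of positions in the true array consists of the draws whose neighbourhood contains an earlier $\mathcal U$-draw of the same sequence.

Fix a representation and $\mathcal U$, and let $\mathcal U_j$ be the part of $\mathcal U$ in sequence $j$. Each draw of that sequence enters the shadow with conditional probability at most $|\mathcal U_j|d/N$. The size $V$ of the shadow thus satisfies

$$\mathbb Ee^{\lambda V}\le\exp(e^\lambda X|\mathcal U|).$$

There are at most $N!\,2^{XM}\le e^{C_2M}$ choices of representation and $\mathcal U$, for a constant $C_2$. Take $\lambda=(C_2+2)/\varepsilon$. Except with probability $e^{-M}$, every set of at most $e^{-\lambda}M/X$ positions then has a shadow of size at most $\varepsilon M$, under every representation.

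Mark the changed draws, their shadow under $g$, and the minimal draws of the true array. By (5) and the preceding bound, at most $(\theta_s+o(1))M$ draws are marked, with probability tending to one.

Consider a descent that starts at a point $w$ not open at time $T$ and stops at a rank above $\alpha N/d$. Let $w_1$ be the best point of $B(w)$, and let $w_2,w_3,\dots$ be its successors. Identify each point with its first draw. All these draws are late and occur by time $T$, and the last is marked.

Let $w_k$ be the first marked one. If $k>1$, then $w_k$ is unchanged, since otherwise $w_{k-1}$ would lie in the shadow. In every case, then, the position of $w_1$ is a descendant of that of $w_k$ in the fitted array.

By (F3) and Cauchy–Schwarz, there are at most $\sqrt{C_0(\theta_s+o(1))}\,M$ possibilities for $w_1$. Each accounts for at most $d$ of the $dM$ pairs of a function and a starting point. Adding the open starting points, which are bounded by (6), gives

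$$\mathbb E[\rho(g)+\tau_\alpha(g)]\le\theta_s+\sqrt{C_0\theta_s}+2e^{-X}+o(1).$$

Let $s\to0$ and then $X\to\infty$. The case $c=0$ follows by enlarging the suite as before. □

## 7 Outlook

These results quantify Radcliffe and Surry's warning about test suites. For large $n$, an $n$-bit coding tuned on $0.42\,n^2$ structureless problems can remove almost all their local optima, while its expected ruggedness on a fresh problem from the same class is exactly $1$. In the other direction, once $m/n^2\to\infty$, no faithful coding achieves even a fixed percentage reduction. For this measure, their conclusion therefore extends from $(2^n)!$ functions down to random suites of size $\omega(n^2)$, and no further.

The representations obtained here are only shown to exist. We have not shown that they leave a single optimum, or that descent reaches the global one. Three questions remain.

- On the hypercube, is $(6\ln2/\pi^2)n^2$ also the threshold for making every function in the suite unimodal? Section 5 shows that the threshold cannot be larger.
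- Can a representation attaining $\Theta(c)$ be found in time polynomial in $N$?
- What replaces the constant $6/\pi^2$ when the suite is drawn from a structured class, such as travelling salesman instances?
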